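# A Short Proof Of The Saddle-point Theorem For Constrained Markov Decision Processes With Compact State And Action Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the saddle-point theorem of Kurano, Nakagami and Huang for average reward Markov decision processes with finitely many constraints. As in their work, the state space and the set of admissible state-action pairs are compact, rewards and costs are continuous, the law of motion is weakly continuous, the initial distribution is chosen along with the policy, and the Slater condition holds. One separation argument in a space of continuous functions produces the stationarity, feasibility and optimality of the required pair together. No limit of measures, minimax theorem or duality theorem of linear programming is used.

**Keywords:** constrained Markov decision processes; average criteria; saddle-point; Slater condition; separation theorem.

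**AMS subject classifications.** 90C40; 93E20

## 1 Introduction And Notation

Constrained Markov decision processes (MDPs) with average criteria are usually treated through occupation measures (for example, [1,5,9,17]). For compact state and action spaces, Kurano, Nakagami and Huang [11] showed that under the Slater condition the Lagrangian has a saddle-point with a randomized stationary policy. This is their main theorem ([11], Theorem 2.3). Its proof rests on a lemma on limits of empirical measures from [10], on infinite-dimensional linear programming duality [2], and on the compactness of the set of ergodic occupation measures. The verification of the duality is omitted there.

The shortest route known to us is the convex analytic one (*cf.* [1,5]), which can dispense with [2]. It constructs the optimal measure and the multiplier in three steps:

(a) every pair of initial distribution and policy is dominated by an ergodic occupation measure, found as a weak limit of expected empirical measures;

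(b) the feasible ergodic occupation measures form a weakly compact set, so one of them is optimal;

(c) the Kuhn–Tucker theorem [12], proved by separation, supplies a multiplier.

The optimal measure is then decomposed into an initial distribution and a policy.

In this paper we move the separation to the beginning and carry it out in a space of continuous functions. The separating functional is then itself the optimal measure, so the weak limits in (a) and the compactness argument in (b) are not needed. Of (a) there remains only a telescoping sum, and the multiplier is a limit point of a bounded sequence in $R^k$. In particular, we never put a topology on measures, and no policy is replaced by a better one.

The ideas have the following antecedents. For an uncontrolled system without constraints, the largest ergodic average of a function is the infimum of its maxima after adding coboundaries. A Hahn–Banach proof of this goes back at least to Furstenberg and Kifer [6] (see also [4]), and this is the closest earlier argument. Tobasco, Goluskin and Doering [16] prove a version for flows, using empirical measures and Sion's minimax theorem. Guo and McGoff [7] give a duality theorem for dynamical systems under linear constraints. Hart and Schmeidler [8] obtain correlated equilibria by a related duality argument. The number $\rho$ below is the value of the dual program of [11], restricted to continuous functions, and we use the Slater condition in the standard way, as in [11]. Our contribution is the proof of the full theorem of [11] by a single separation.

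Section 2 contains the whole proof. In Section 3 we recover, as a by-product, the duality statement whose proof is omitted in [11]. The further results of [11] under the hypothesis of Doeblin are not considered. We now fix the model, which is that of [11].

For a Borel subset $X$ of a complete separable metric space, $P(X)$ is the set of Borel probability measures on $X$. The spaces of bounded continuous and bounded Borel real functions on $X$, with the supremum norm, are $C(X)$ and $B(X)$. We write $\langle g,\mu\rangle=\int g\,d\mu$.

The state space $S$ and the action space $A$ are such Borel sets. Each $x\in S$ has a non-empty set $A(x)\subset A$ of admissible actions. The law of motion $Q(\cdot|x,a)$ is a stochastic kernel on $S$, the reward is $r$, and the costs are $c_1,\dots,c_k$. We always assume:

(i). $S$ and $K:=\{(x,a)\mid x\in S,\ a\in A(x)\}$ are compact;

(ii). $r,c_1,\dots,c_k\in C(S\times A)$;

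(iii). $Qh(x,a):=\int h(x')Q(dx'|x,a)$ is continuous for each $h\in C(S)$.

A policy $\pi=(\pi_0,\pi_1,\dots)$ is a sequence of Borel stochastic kernels, where $\pi_t$ selects an admissible action given the history up to the state at time $t$. The set of all policies is $\Pi$. Those which use at all times one kernel $\Phi(da|x)$, depending on the current state only, form the set $\Pi_{RS}$ of randomized stationary policies.

A pair $(\nu,\pi)\in P(S)\times\Pi$ determines the state-action process $(X_t,\Delta_t)_{t\ge0}$, with $X_0$ distributed as $\nu$ and with expectation $E^\nu_\pi$. Put

$$J(\nu,\pi)=\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}E^\nu_\pi[r(X_t,\Delta_t)],\qquad I_l(\nu,\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}E^\nu_\pi[c_l(X_t,\Delta_t)].$$

Given real numbers $\alpha_1,\dots,\alpha_k$, let $U$ be the set of pairs with $I_l(\nu,\pi)\le\alpha_l$ for all $l$. As in [11], we assume $U\ne\emptyset$. A maximizer of $J$ over $U$ is called a constrained optimal pair.

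Three textbook facts will be used, once each.

**Lemma 1.1.**

(i). (Separation; [14], Theorem 3.4.) If $G$ is a non-empty open convex subset of a real normed space and $0\notin G$, there is a continuous linear functional that is strictly positive on $G$.

(ii). (Riesz; [13], Theorem 2.14.) A positive linear functional on $C(K)$ is integration with respect to a finite Borel measure on $K$.

(iii). (Decomposition; [3], Corollary 7.27.2.) If $\mu\in P(S\times A)$ has marginal $\nu$ on $S$, there is a Borel stochastic kernel $\Phi$ with $\mu(d(x,a))=\Phi(da|x)\nu(dx)$.

## 2 Saddle-point Theorem

Write $\lambda\ge0$ for $\lambda=(\lambda_1,\dots,\lambda_k)\in R^k_+$. The Lagrangian is

$$L((\nu,\pi),\lambda)=J(\nu,\pi)+\sum_{l=1}^k\lambda_l(\alpha_l-I_l(\nu,\pi)).$$

For $\lambda\ge0$ and $h\in C(S)$, define $F_{\lambda,h}\in C(K)$ by

$$F_{\lambda,h}(x,a)=r(x,a)+\sum_{l=1}^k\lambda_l(\alpha_l-c_l(x,a))+Qh(x,a)-h(x),$$

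and let

$$\rho=\inf_{\lambda\ge0,\ h\in C(S)}\ \max_K F_{\lambda,h}.\tag{2.1}$$

The two halves of the saddle-point inequality come from the next two lemmas.

**Lemma 2.1.** For all $(\nu,\pi)\in P(S)\times\Pi$, $\lambda\ge0$ and $h\in C(S)$,

$$L((\nu,\pi),\lambda)\le\max_K F_{\lambda,h}.\tag{2.2}$$

**Proof.** Since $E^\nu_\pi[Qh(X_t,\Delta_t)]=E^\nu_\pi[h(X_{t+1})]$, averaging $F_{\lambda,h}(X_t,\Delta_t)$ over $0\le t<T$ gives

$$\frac1T\sum_{t=0}^{T-1}E^\nu_\pi\Big[r(X_t,\Delta_t)+\sum_{l=1}^k\lambda_l(\alpha_l-c_l(X_t,\Delta_t))\Big]+\frac{E^\nu_\pi[h(X_T)-h(X_0)]}{T}\le\max_K F_{\lambda,h}.$$

The last term on the left tends to $0$. As $\lambda\ge0$ and $\liminf$ is superadditive, (2.2) follows. □

For a pair in $U$, the left side of (2.2) is at least $\min_K r$. Hence $\rho$ is finite.

**Lemma 2.2.** There exists $(\nu^*,\Phi^*)\in P(S)\times\Pi_{RS}$ such that

$$L((\nu^*,\Phi^*),\lambda)\ge\rho\quad\text{for all }\lambda\ge0.\tag{2.3}$$

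**Proof.** Let

$$G=\{g\in C(K)\mid g>F_{\lambda,h}-\rho\text{ on }K\text{ for some }\lambda\ge0,\ h\in C(S)\}.$$

This non-empty set is open because $K$ is compact, and convex because $F_{\lambda,h}$ is affine in $(\lambda,h)$. By (2.1), $0\notin G$. So there is a linear functional $\Lambda$ with $\Lambda>0$ on $G$.

If $g\in G$ and $u\in C(K)$ is non-negative, then $g+su\in G$ for all $s\ge0$, which forces $\Lambda(u)\ge0$. Thus $\Lambda$ is positive and non-zero. After scaling, $\Lambda=\langle\cdot,\mu^*\rangle$ with $\mu^*\in P(K)$. Since $F_{\lambda,h}-\rho+\epsilon\in G$ for every $\epsilon>0$,

$$\langle F_{\lambda,h},\mu^*\rangle\ge\rho\quad\text{for all }\lambda\ge0,\ h\in C(S).\tag{2.4}$$

Let $\nu^*$ be the marginal of $\mu^*$ on $S$. In (2.4), replace $h$ by $sh$ and let $s\to\pm\infty$. This gives $\langle Qh,\mu^*\rangle=\langle h,\nu^*\rangle$ for all $h\in C(S)$, that is,

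$$\int Q(\cdot|x,a)\,\mu^*(d(x,a))=\nu^*(\cdot).\tag{2.5}$$

Write $\mu^*(d(x,a))=\Phi^*(da|x)\nu^*(dx)$. The Borel set where $\Phi^*(A(x)|x)<1$ is $\nu^*$-null. On it we replace $\Phi^*$ by the initial kernel $\pi_0$ of any policy, so that $\Phi^*\in\Pi_{RS}$.

By (2.5) and induction, under $(\nu^*,\Phi^*)$ every $(X_t,\Delta_t)$ has distribution $\mu^*$. Therefore $L((\nu^*,\Phi^*),\lambda)=\langle F_{\lambda,0},\mu^*\rangle$, which is at least $\rho$ by (2.4). □

The minimax theorem of [11] (Theorem 2.2 there) is now immediate.

**Theorem 2.1.** With $(\nu,\pi)$ ranging over $P(S)\times\Pi$,

$$\inf_{\lambda\ge0}\sup_{(\nu,\pi)}L((\nu,\pi),\lambda)=\sup_{(\nu,\pi)}\inf_{\lambda\ge0}L((\nu,\pi),\lambda)=\rho.$$

**Proof.** By (2.2), $\inf\sup L\le\rho$. By (2.3), $\rho\le\sup\inf L$. Finally, $\sup\inf L\le\inf\sup L$ always holds. □

Thus $\rho$ is the number denoted by $L^*$ in [11]. To attain the infimum over $\lambda$ we impose the following.

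**Condition A (Slater condition).** Some $(\bar\nu,\bar\pi)\in P(S)\times\Pi$ satisfies $I_l(\bar\nu,\bar\pi)<\alpha_l$ for $l=1,\dots,k$.

We can now prove the main theorem.

**Theorem 2.2** ([11], Theorem 2.3). Assume (i)–(iii) of Section 1 and Condition A. Then there are $\lambda^*\ge0$ and $(\nu^*,\Phi^*)\in P(S)\times\Pi_{RS}$ such that

$$L((\nu,\pi),\lambda^*)\le L((\nu^*,\Phi^*),\lambda^*)=L^*\le L((\nu^*,\Phi^*),\lambda)\tag{2.6}$$

for all $(\nu,\pi)\in P(S)\times\Pi$ and $\lambda\ge0$.

**Proof.** By (2.1) and (2.2), for each $n\ge1$ there is $\lambda^n\ge0$ with

$$L((\nu,\pi),\lambda^n)\le\rho+1/n\quad\text{for all }(\nu,\pi).\tag{2.7}$$

At $(\bar\nu,\bar\pi)$ this gives $\sum_l\lambda^n_l(\alpha_l-I_l(\bar\nu,\bar\pi))\le\rho+1-J(\bar\nu,\bar\pi)$. By Condition A, $\{\lambda^n\}$ is bounded, so it has a limit point $\lambda^*\ge0$. Since $L$ is affine in $\lambda$, (2.7) and (2.3) yield

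$$L((\nu,\pi),\lambda^*)\le\rho\le L((\nu^*,\Phi^*),\lambda)$$

for all $(\nu,\pi)$ and $\lambda\ge0$. Taking $(\nu,\pi)=(\nu^*,\Phi^*)$ and $\lambda=\lambda^*$ gives the equality in (2.6). □

**Remark.** The last member of (2.14) in [11] is printed with $\pi$ in place of $\Phi^*$. This is a misprint, as (2.2) and (2.13) of that paper show. The printed form fails already for one state, two actions with rewards $0$ and $1$, $k=1$, $c_1=0$ and $\alpha_1=1$. There $L^*=1$, whereas always taking the first action gives $L=0$ at $\lambda=0$.

Corollary 2.3 of [11] also follows, and it needs only $U\neq\emptyset$ in place of Condition A.

**Corollary 2.1.** The pair $(\nu^*,\Phi^*)$ of Lemma 2.2 is a constrained optimal pair, and $J(\nu^*,\Phi^*)=L^*$.

**Proof.** Letting $\lambda_l\to\infty$ in (2.3), with the other coordinates fixed, gives $I_l(\nu^*,\Phi^*)\le\alpha_l$. Taking $\lambda=0$ gives $J(\nu^*,\Phi^*)\ge\rho$. For any $(\nu,\pi)\in U$, Theorem 2.1 gives $J(\nu,\pi)=\inf_{\lambda\ge0}L((\nu,\pi),\lambda)\le\rho$. □

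## 3 Characterization of $L^*$

The absence of a duality gap is an input to the proof in [11] (Lemma 2.3 there). Here it is a consequence.

Let $O(K)$ be the set of $\mu\in P(K)$ whose marginal on $S$ equals $\int Q(\cdot|x,a)\mu(d(x,a))$. Define $F_{\lambda,h}$ for $h\in B(S)$ by the same formula as before. The two programs of [11] are

$$\begin{aligned}
(\mathrm P):&\quad\text{maximize }\langle r,\mu\rangle\ \text{ over }\mu\in O(K)\text{ with }\langle c_l,\mu\rangle\le\alpha_l\ \ (l=1,\dots,k);\\
(\mathrm P^*):&\quad\text{minimize }\beta\ \text{ over }\beta\in R,\ \lambda\ge0,\ h\in B(S)\text{ with }F_{\lambda,h}\le\beta\text{ on }K.
\end{aligned}$$

**Theorem 3.1.** Assume (i)–(iii) of Section 1 and $U\ne\emptyset$. Then $\max(\mathrm P)=\inf(\mathrm P^*)=L^*$, and the infimum is unchanged if $h$ is required to be continuous.

**Proof.** If $\mu$ is feasible for (P) and $(\beta,\lambda,h)$ is feasible for (P\*), then $\langle r,\mu\rangle\le\langle F_{\lambda,h},\mu\rangle\le\beta$. By (2.5) and Corollary 2.1, $\mu^*$ is feasible for (P) with $\langle r,\mu^*\rangle=\rho$. By (2.1), (P\*) has feasible solutions with $h$ continuous and $\beta$ arbitrarily close to $\rho$. □
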